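\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\Pr{{\sf P}}
\def\eps{\varepsilon}
\def\Ac{\mathcal{A}}
\def\FF{\mathcal{F}}
\def\PP{\mathcal{P}}
\def\RR{\mathcal{R}}
\def\TT{\mathcal{T}}
\def\Ebb{\mathbb{E}}
\def\Rbb{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{\Large\bf Controllability and ergodicity of two layer neural network
training with noise only in the output layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SGD-GD algorithm of Boob and Lan trains a two-layer network by adding noise to the output layer and taking exact gradient steps on the hidden layer. We ask which hidden layers this noise can produce, and show that it can produce all of them. For a class of activations that includes softplus, for almost all well-spread inputs and for any width of at least two, gradient descent can be steered exactly from any hidden layer to any other by arbitrarily small output weights. The noise also confines the hidden layer without a regularizer. Hence the algorithm with noise of fixed size is geometrically ergodic, and from every initialization it comes arbitrarily close to the optimal loss. A variant that turns the noise off while it makes progress converges almost surely, from every initialization, to a zero-loss network with a full-rank hidden layer. About two hidden weights per sample suffice for this. For the hyperbolic tangent, in contrast, the algorithm can miss the optimum forever with positive probability. We give no bound on the running time.
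\end{abstract}

\section{Introduction}

The training loss of a two-layer neural network can have suboptimal local minima even when the network is wide \cite{DLS19}. The classical remedy is noise. If every parameter receives an independent Gaussian perturbation, then any region of the parameter space can be reached in one step. With a confining term in the objective, this leads to guarantees of global optimization \cite{GM91,RRT17}.

Boob and Lan \cite{BL17} proposed an algorithm, SGD-GD, that uses much less randomness. Noise enters only the $n$ output weights, and the $n\times d$ hidden layer $W$ takes exact gradient steps. They use the noise to argue that $W$ and the Jacobian of the network have full rank after any finite number of iterations. They leave open whether the algorithm reaches a global optimum, and suggest proving that $W$ has a nonsingular limit.

Keeping $W$ off a null set asks very little of the noise. We ask how much the noise really does: \emph{which hidden layers can be reached through the output layer?} One might expect only a small part of the space. A step offers $n$ free numbers for $nd$ coordinates, it always follows a descent direction, and the data never change.

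We show that every hidden layer can be reached exactly, from every other one, in finitely many steps (Theorem~\ref{thm:control}). The output weights used may be arbitrarily small, and only two of them need to be nonzero at a time. This holds for every step size and every width $n\ge2$, with no over-parametrization. The activation is assumed to be analytic, increasing and asymptotically linear at both ends, as softplus is. For softplus and nonzero labels, the inputs must be generic and each half-space through the origin must contain $d$ of them.

This determines the long-run behavior of SGD-GD with noise of fixed size. The algorithm is geometrically ergodic, and its trajectory is almost surely dense in the whole parameter space (Theorem~\ref{thm:ergodic}). So the best loss along the trajectory tends to the global infimum, although $W$ has no limit. The nonsingular limit that Boob and Lan hoped for is obtained by turning the noise off after each successful step. The iterates then converge almost surely, from every initialization, to a zero-loss network with a full-rank hidden layer (Theorem~\ref{thm:converge}). This covers $N\le d\lfloor n/2\rfloor$ samples with arbitrary nonzero labels (Corollary~\ref{cor:softplus}). The growth of the activation is essential. For $\tanh$, which satisfies the hypotheses of \cite{BL17}, we give data that the network can fit exactly and on which SGD-GD fails with positive probability (Theorem~\ref{thm:tanh}).

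The guarantees for noisy training that we know of apply the noise directly to the hidden weights or to their updates. Gopalani and Mukherjee \cite{GM22} treat two-layer networks of any width with a sufficiently strong regularizer. Kawaguchi and Sun \cite{KS21} perturb the hidden layers of a network whose last hidden layer is wide. Wang, Giannakis and Chen \cite{WGC18} allow any width and initialization for linearly separable data. Tsipory et al.\ \cite{TGHSS26} analyze isotropic Langevin dynamics for deep networks. The closest statement to Theorem~\ref{thm:converge} is due to Wojtowytsch \cite{W21}. He proves almost sure linear convergence from any initialization for an abstract objective, assuming that the noise can jump into the region of low loss. We follow his scheme of recurrence followed by trapping. In our setting a single step reaches only an $n$-dimensional family of hidden layers, and replacing his assumption is the main task.

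Another line of work avoids noise. Near a random initialization, gradient descent converges at an explicit rate when $nd$ is of order $N^2$ \cite{OS20}. Stationary points outside a null set are global minima under general conditions \cite{W26}, but the iterates may approach that set. Our theorems need no random initialization, no regularizer and no noise on the hidden layer. They do not subsume the results that come with rates, since our constants arise from compactness arguments and the time to reach the optimum may be very long.

Several of our tools are standard. Ergodicity under degenerate noise is usually derived from controllability and a Lyapunov function \cite{MT93,MSH02}. We use Kalman's rank test \cite{S98} and the enlargement of a control system by limits of its trajectories \cite{J97}. Different temperatures in different layers were studied numerically in \cite{LMV19}. That fluctuations of the second layer can shrink the first was shown for linear networks with label noise in \cite{Z26}. Controllability results for deep networks such as \cite{CLT20} concern the forward pass, whereas ours concerns the training dynamics.

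\section{Notation and Problem of Interest}

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. For $a\in\Rbb^N$ we put $\|a\|:=|a|/\sqrt N$. Scalar functions act on vectors entrywise, $\odot$ is the entrywise product, and $\one$ is a vector of ones. The smallest of the $\min\{n,d\}$ singular values of $W\in\Rbb^{n\times d}$ is $\sigma_{\min}(W)$.

The inputs $u^1,\dots,u^N\in\Rbb^d$ are the rows of a matrix $U$, and the labels form a vector $v\in\Rbb^N$. Throughout, $N>d\ge2$ and $n\ge2$. The hidden layer $W$ has rows $w_1,\dots,w_n\in\Rbb^d$, which we call neurons. The output layer $\theta$ lies in the ball $\RR:=\{\theta\in\Rbb^n:|\theta|\le r\}$. For an activation $h$, let $H(x):=h(Ux)$ be the vector of outputs of a neuron $x$. The training problem is
\begin{equation}\label{eq:problem}
\inf_{W\in\Rbb^{n\times d},\ \theta\in\RR} f(W,\theta):=\tfrac12\|s\|^2,
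\qquad s=s(W,\theta):=v-\sum_{j=1}^n\theta[j]H(w_j).
\end{equation}
For $a\in\Rbb^N$ define a vector field on $\Rbb^d$ by
\[
X_a(x):=\tfrac1N U^T\big(a\odot h'(Ux)\big).
\]
A gradient step of size $\gamma>0$ on the hidden layer is the map $G_\theta(W):=W-\gamma\nabla_Wf(W,\theta)$. It acts on the neurons by
\begin{equation}\label{eq:step}
w_j\mapsto w_j+\gamma\,\theta[j]\,X_s(w_j).
\end{equation}
As in \cite{BL17}, let $D$ be the $nd\times N$ matrix whose $i$-th column is the gradient of $\theta^Th(Wu^i)$ with respect to $W$. Thus $\nabla_Wf=-Ds/N$. With $\kappa:=\sup|h'|\cdot\|U\|_{\rm op}/\sqrt N$ we have
\begin{equation}\label{eq:lip}
\|H(x)-H(x')\|\le\kappa|x-x'|,\qquad |X_a(x)|\le\kappa\|a\|.
\end{equation}
We put $L:=\kappa^2r^2$. Then $|\nabla_Wf|^2\le L\|s\|^2$, and the eigenvalues of $D^TD/N$ are at most $L$.

\section{The basic idea and the Algorithm}

We regard \eqref{eq:step} as a control system with state $W$ and control $\theta$. A neuron with zero output weight does not move and does not affect the others. A neuron with a very small output weight moves along $\pm X_s$, with the sign of that weight, and hardly changes $s$. If we could choose the residual $s$ freely, we could move this neuron in any direction.

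We choose the residual with a second neuron, which we call the helper. The difficulty is that the helper moves too. We first find a small ball, called an anchor, in which a single neuron is fully controllable. A helper in an anchor can be reset after each use, so it can carry all other neurons to any positions. It remains to place the helper itself. For this we run the dynamics backward from the target. In backward time a neuron can either reach an anchor or become arbitrarily large. A very large neuron is again a good helper, because it changes the residual with a tiny output weight and hence almost without turning.

Algorithm~\ref{alg} is SGD-GD, run indefinitely with noise of fixed size. Here $\Pi$ is the projection onto $\RR$, the $\xi^k_i$ are independent standard Gaussian vectors in $\Rbb^n$, and $L_\theta(W):=\sum_j\|H(w_j)\|^2$ bounds the Hessian of $f(W,\cdot)$.

\begin{algorithm}[H]
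\caption{SGD-GD with parameters $\gamma,\beta,\sigma>0$ and $N_i\ge1$}\label{alg}
\begin{algorithmic}
\State Start from any $W_0\in\Rbb^{n\times d}$ and $\theta_0\in\RR$
\For{$k=0,1,2,\dots$}
  \State $\beta_k\gets\min\{\beta,\,1/(2L_\theta(W_k))\}$ and $\bar\theta_1\gets\theta_k$
  \For{$i=1,\dots,N_i$}
    \State $\bar\theta_{i+1}\gets\Pi\big(\bar\theta_i-\beta_k\nabla_\theta f(W_k,\bar\theta_i)+\sigma\xi^k_i\big)$
  \EndFor
  \State $\theta_{k+1}\gets(\bar\theta_2+\dots+\bar\theta_{N_i+1})/N_i$
  \State $W_{k+1}\gets G_{\theta_{k+1}}(W_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

For a bounded activation and small $\beta$, this is the algorithm of \cite{BL17} with constant parameters. For an unbounded activation $L_\theta$ depends on $W$, so we adapt the inner step size and keep the size of the random displacement fixed. We do not analyze the schedule in \cite{BL17} under which the noise shrinks with the time horizon.

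We also study a variant with a parameter $\delta\in(0,1)$. Call iteration $k$ \emph{successful} if
\begin{equation}\label{eq:test}
f(W_{k+1},\theta_{k+1})\le(1-\delta)f(W_k,\theta_{k+1})
\quad\text{and}\quad\sigma_{\min}(W_{k+1})\ge\delta.
\end{equation}
The \emph{switched algorithm} replaces $\sigma$ by $0$ in each iteration that follows a successful one. Iterations that use $\sigma$ are called \emph{noisy}. Adding noise only when progress stalls is the idea of perturbed gradient descent \cite{JGNKJ17}.

\section{Control of the output layer is enough}

We say that $h$ satisfies condition \textbf{A1} if
\begin{itemize}
\item $h$ is real analytic, $h'>0$, and both $h''(z)$ and $zh'(z)-h(z)$ are bounded.
\end{itemize}
Examples are
\begin{itemize}
\item \textit{(Softplus)} $h(z)=\ln(1+e^z)$,
\item \textit{(Leaky softplus)} $h(z)=az+(1-a)\ln(1+e^z)$ with $0<a<1$,
\item \textit{(Squareplus)} $h(z)=(z+\sqrt{z^2+4})/2$.
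\end{itemize}
Under \textbf{A1} we have $(h(z)/z)'=O(z^{-2})$. Hence $h(z)/z=a_\pm+O(1/|z|)$ as $z\to\pm\infty$, for some $a_\pm\ge0$. Let $\bar h(z):=a_\pm z$ for $\pm z\ge0$. Then
\begin{equation}\label{eq:asymp}
h-\bar h\ \text{is bounded},\qquad h'(z)=a_\pm+O(1/|z|)\ \text{as }z\to\pm\infty.
\end{equation}
The hyperplanes $u^i\cdot x=0$ cut $\Rbb^d$ into finitely many open cones, which we call cells. Each cell has a diagonal matrix $\Lambda$ whose $i$-th entry is $a_+$ or $a_-$ according to the sign of $u^i\cdot x$. On the closure of the cell, $\bar h(Ux)=\Lambda Ux$. We say that the data satisfy condition \textbf{A2} if
\begin{itemize}
\item the inputs are nonzero, and every cell has $\rank(\Lambda U)=d$ and $\Lambda v\ne0$.
\end{itemize}
For leaky softplus and nonzero inputs, this only asks that $\rank U=d$ and $v\ne0$. For softplus it holds with high probability when $N\ge10d$; see Remark~\ref{rem:random}. It fails for every bounded activation. By \eqref{eq:asymp}, it gives constants $c,C>0$ such that
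\begin{equation}\label{eq:coercive}
\|H(x)\|\ge c|x|-C\qquad\text{for all }x\in\Rbb^d.
\end{equation}

If just one neuron has a nonzero output weight $t$, it moves by the map
\[
T_t(x):=x+\gamma tX_{v-tH(x)}(x)=x-\gamma\nabla\ell_t(x),\qquad
\ell_t(x):=\tfrac12\|v-tH(x)\|^2.
\]
Let $\TT$ be the set of $\tau\in\{1,\frac12,\frac13,\dots\}$ with $v\ne\tau h(0)\one$. If $v\ne0$, this excludes at most one value. For a symmetric $d\times d$ matrix $A$ and a vector $b$, call $(A,b)$ \emph{cyclic} if $b,Ab,\dots,A^{d-1}b$ span $\Rbb^d$. In that case no eigenvector of $A$ is orthogonal to $b$. The next lemma, proved in the appendix, contains all the genericity used in this section.

\begin{lemma}\label{lem:generic}
Let $h$ satisfy \textbf{A1} and let $v\ne0$. For Lebesgue almost every $U$, all of the following pairs are cyclic:
\begin{enumerate}
\item[(i)] $(\nabla^2\ell_\tau(y),X_v(y))$, where $\tau\in\TT$ and $y$ is a critical point of $\ell_\tau$;
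\item[(ii)] $(U^T\Lambda^2U,U^T\Lambda v)$ and $(U^T\Lambda^2U,u^i)$ for $i\le N$, where $\Lambda$ is diagonal with entries in $\{a_-,a_+\}$, $\rank(\Lambda U)=d$ and $\Lambda v\ne0$.
\end{enumerate}
\end{lemma}

We call such $U$ \emph{generic}. This property depends only on $h$ and $v$. For the rest of the section, assume \textbf{A1}, \textbf{A2} and that $U$ is generic.

Fix $\gamma>0$ and $0<\rho\le r$. Call $\theta$ \emph{admissible} if $|\theta|<\rho$ and at most two of its entries are nonzero. Write $W\to W'$ if finitely many admissible steps $G_\theta$ take $W$ to $W'$. For a single neuron, write $x\to x'$ if finitely many maps $T_t$ with $|t|<\rho$ take $x$ to $x'$. An \emph{anchor} is an open ball $B\subset\Rbb^d$ such that $x\to x'$ for all $x,x'\in B$, and whose center is fixed by $T_\tau$ for some $\tau\in(0,\rho)$.

\begin{lemma}\label{lem:anchor}
Let $x^*\in\Rbb^d$.
\begin{enumerate}
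\item[(i)] The set $\{x:x^*\to x\}$ meets an anchor.
\item[(ii)] The set $\{x:x\to x^*\}$ meets an anchor or is unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for $\tau\in\TT\cap(0,\rho)$, every critical point $y$ of $\ell_\tau$ is the center of an anchor. Put $A:=\nabla^2\ell_\tau(y)$ and $b:=X_v(y)$. Criticality means $b=\tau X_{H(y)}(y)$. So at $(x,t)=(y,\tau)$,
\[
\partial_xT=I-\gamma A,\qquad
\partial_tT=\gamma\big(b-2\tau X_{H(y)}(y)\big)=-\gamma b.
\]
The partial derivatives of $T_{t_d}\circ\dots\circ T_{t_1}(x)$ in $t_1,\dots,t_d$, at $x=y$ and $t_k=\tau$, are therefore $-\gamma(I-\gamma A)^{d-k}b$. They form a basis because $(A,b)$ is cyclic. By the implicit function theorem, $x\to x'$ for all $x,x'$ in a small ball around $y$.

Next, for all sufficiently small $\tau>0$,
\begin{equation}\label{eq:descent}
\|v-\tau H(x)\|\le\|v\|+1\quad\Longrightarrow\quad
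\ell_\tau(T_\tau x)\le\ell_\tau(x)-\tfrac\gamma2|\nabla\ell_\tau(x)|^2.
\end{equation}
Indeed, by \eqref{eq:lip} the residual $s=v-\tau H(\cdot)$ is uniformly bounded on the segment from $x$ to $T_\tau x$. On that segment the Hessian $\frac1NU^T\diag(\tau^2h'^2-\tau s\odot h'')U$ has norm $O(\tau)$, which is at most $1/\gamma$ for small $\tau$.

For (i), let $F$ be the closure of $\{x:x^*\to x\}$. Take a small $\tau\in\TT$ with $\tau\|H(x^*)\|\le1$. By \eqref{eq:coercive}, $\ell_\tau$ attains its minimum over $F$ at some $y$. Since $\ell_\tau(y)\le\ell_\tau(x^*)$, \eqref{eq:descent} applies at $y$. Since $T_\tau y\in F$, it gives $\nabla\ell_\tau(y)=0$. So $F$ contains the center of an anchor, and (i) follows because anchors are open.

For (ii), suppose that $S:=\{x:x\to x^*\}$ is bounded, and take $\tau\in\TT$ small. For every $y\in S$, the map $x\mapsto y+\gamma\nabla\ell_\tau(x)$ is a contraction of the closed unit ball around $y$. Its fixed point is a preimage of $y$ under $T_\tau$, and so lies in $S$. By compactness, every point of $\overline S$ has a preimage in $\overline S$. Let $y$ maximize $\ell_\tau$ over $\overline S$, and write $y=T_\tau x$ with $x\in\overline S$. Then \eqref{eq:descent} gives $\nabla\ell_\tau(x)=0$, so $S$ meets an anchor.
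\end{proof}

Let $\Ac$ be the open set of hidden layers that have at least one neuron in an anchor.

\begin{lemma}\label{lem:slab}
We have $W\to W'$ for all $W,W'\in\Ac$.
\end{lemma}

\begin{proof}
Suppose $w_1$ lies in an anchor $B$ whose center is fixed by $T_\tau$. We claim that neuron $j\ne1$ can be moved from any point to any other, with neuron $1$ ending in $B$ and the remaining neurons unchanged.

Fix $x_0\in\Rbb^d$. The map $y\mapsto X_{v-\tau H(y)}(x_0)$ has derivative
\[
-\tfrac\tau NU^T\diag\big(h'(Ux_0)\odot h'(Uy)\big)U,
\]
which is invertible because $h'>0$ and $\rank U=d$. Hence the nonempty open set $B\cap T_\tau^{-1}(B)$ contains points $y_1,\dots,y_d$ whose images form a basis. For $k=1,\dots,d$ do the following. First bring neuron $1$ to $y_k$, with all other output weights zero. Then take one step with $\theta[1]=\tau$ and $\theta[j]=\eta_k$. This moves neuron $j$ by
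\[
x\mapsto x+\gamma\eta_kX_{v-\tau H(y_k)-\eta_kH(x)}(x).
\]
If $x$ is near $x_0$ and $\eta_k$ is small, the step is admissible and neuron $1$ stays in $B$, so we can continue.

The final position of neuron $j$ is a smooth function of its initial position and of $\eta$. At $(x_0,0)$ it equals $x_0$, and its derivative in $\eta$ is invertible. By the implicit function theorem, neuron $j$ can be moved between any two points near $x_0$. The claim follows because $\Rbb^d$ is connected.

Thus any two members of a set $\{W:w_1\in B\}$ can be steered to each other. The same holds with any index in place of $1$. Two such sets with different indices intersect, and two with the same index both intersect a set with another index.
\end{proof}

It remains to reach an arbitrary target $W^*$ from $\Ac$. Let $\PP$ be the closure of $\{W:W\to W^*\}$. We write $X_v'$ for the Jacobian matrix of $X_v$. Both $X_v$ and $X_v'$ are bounded.

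\begin{lemma}\label{lem:flow}
Let $c,\alpha\in\Rbb^n$ vanish outside their first two entries. Then $\PP$ is invariant, for positive times, under the flow of the vector field $Y$ given by
\begin{equation}\label{eq:flow}
Y_j(W)=c_jX_v(w_j)+\alpha_j\sum_k\alpha_kX_{H(w_k)}(w_j)
+\tfrac\gamma2\alpha_j^2X_v'(w_j)X_v(w_j).
\end{equation}
\end{lemma}

\begin{proof}
The field $Y$ is smooth and grows at most linearly, so its flow is complete. Take two steps with $\theta=\eps\alpha-\eps^2c$ and $\theta=-\eps\alpha-\eps^2c$. In the Taylor expansion of \eqref{eq:step} the terms of order $\eps$ cancel, and the composition is
\[
W\mapsto W-2\gamma\eps^2Y(W)+O(\eps^3).
\]
The error is uniform on compact sets, together with its first derivatives. By the contraction principle, for small $\eps$ each $W$ in a given compact set has a preimage $W+2\gamma\eps^2Y(W)+O(\eps^3)$. If $W\to W^*$, the same is true of this preimage. Successive preimages form a consistent Euler scheme for $Y$ with time step $2\gamma\eps^2$. Letting $\eps\to0$ shows that the trajectory from $W$ stays in $\PP$. Continuity of the flow extends this to all $W\in\PP$.
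\end{proof}

We now let neuron $2$ tend to infinity. Let $\Omega\subset\Rbb^d\times\Rbb^d$ be the set of limits of $(w_1,w_2/\lambda)$ along sequences with $W\in\PP$ and $\lambda\to\infty$. It is closed, and it is invariant under positive scaling of the second component. Put $q(\zeta):=\frac12\|\bar h(U\zeta)\|^2$. This function has a globally Lipschitz gradient. On the closure of a cell, $\nabla q(\zeta)=\frac1NU^T\Lambda^2U\zeta$.

\begin{lemma}\label{lem:infinity}
A point $(x,\zeta)\in\Omega$ stays in $\Omega$ under each of the following motions:
\begin{enumerate}
\item[(a)] $\dot x=0$ and $\dot\zeta=\nabla q(\zeta)$;
\item[(b)] $\dot x=0$ and $\dot\zeta=\frac1NU^T\Lambda^2U\zeta+\frac{c(t)}NU^T\Lambda v$, where $c(t)$ is a piecewise constant scalar, as long as $\zeta$ stays in a cell with matrix $\Lambda$;
\item[(c)] $\dot x=\pm X_{\bar h(U\zeta)}(x)$ and $\dot\zeta=0$.
\end{enumerate}
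\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:flow} along a sequence that defines $(x,\zeta)$, and put $\zeta_\lambda:=w_2/\lambda$. In each case we identify the limiting equation. Gronwall's inequality then gives convergence of the trajectories on bounded time intervals.

For (a) and (b), use the coefficients $\alpha=e_2$ and $\lambda c(t)e_2$ in \eqref{eq:flow}, with $c(t)=0$ for (a). Neuron $1$ does not move. By \eqref{eq:asymp}, $X_{H(w)}(w)-\nabla q(w)$ is bounded on $\Rbb^d$. Therefore
\[
\dot\zeta_\lambda=\nabla q(\zeta_\lambda)+c(t)X_v(\lambda\zeta_\lambda)+O(1/\lambda).
\]
By \eqref{eq:asymp} again, $X_v(\lambda\,\cdot)$ converges to $\frac1NU^T\Lambda v$ uniformly on compact subsets of the cell.

For (c), use $c=0$ and $\alpha=\lambda^{-1/2}(e_1\pm e_2)$. The speeds of both neurons are $O((1+|w_1|+|w_2|)/\lambda)$, so they stay bounded on bounded time intervals. Hence $\zeta_\lambda$ converges to the constant $\zeta$, and $H(w_2)/\lambda$ converges to $\bar h(U\zeta)$. Finally, $\dot w_1=\pm X_{H(w_2)/\lambda}(w_1)+O(1/\lambda)$.
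\end{proof}

\begin{theorem}\label{thm:control}
Assume \textbf{A1}, \textbf{A2} and that $U$ is generic. Let $\gamma,\rho>0$. For all $W,W^*\in\Rbb^{n\times d}$ there are output layers $\theta_1,\dots,\theta_m$, each of norm less than $\rho$ and with at most two nonzero entries, such that
\[
G_{\theta_m}\circ\dots\circ G_{\theta_1}(W)=W^*.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:anchor}(i) and \ref{lem:slab}, $W$ can be steered to every point of $\Ac$. Since $\Ac$ is open, it suffices to show that $\PP$ meets $\Ac$. Apply Lemma~\ref{lem:anchor}(ii) to the second neuron of $W^*$. If its predecessors meet an anchor, we are done. Otherwise they are unbounded, and so $(w_1^*,\omega)\in\Omega$ for some unit vector $\omega$.

Among these unit vectors, choose $\omega$ to maximize $q$. By motion (a) and scaling invariance, the derivative of $q(\zeta)/|\zeta|^2$ along $\nabla q$ is nonpositive at $\omega$. Since $\omega\cdot\nabla q(\omega)=2q(\omega)$, this derivative equals
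\[
|\nabla q(\omega)|^2-\big(\omega\cdot\nabla q(\omega)\big)^2.
\]
Hence $\nabla q(\omega)=\mu\omega$ for some $\mu$. Take a cell whose closure contains $\omega$, and put $\Sigma:=\frac1NU^T\Lambda^2U$ and $b:=\frac1NU^T\Lambda v$. Then $\Sigma\omega=\mu\omega$. Each pair $(\Sigma,u^i)$ is cyclic, so $u^i\cdot\omega\ne0$ for all $i$. Thus $\omega$ lies inside the cell.

The pair $(\Sigma,b)$ is also cyclic. So the linear map $c\mapsto\int_0^1e^{(1-t)\Sigma}b\,c(t)\,dt$, defined on piecewise constant functions, is onto $\Rbb^d$. Fix a linear right inverse. For $\zeta,\zeta'$ near $\omega$, apply it to the small vector $e^\mu\zeta'-e^\Sigma\zeta$. This gives a small control for which motion (b) takes $\zeta$ to $e^\mu\zeta'$ in unit time. The trajectory stays near $e^{\mu t}\omega$, and hence in the cell. After rescaling, we obtain a ball $O$ around $\omega$, contained in the cell, such that for every $x$,
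\begin{equation}\label{eq:reset}
(x,\zeta)\in\Omega\ \text{for some }\zeta\in O
\quad\Longrightarrow\quad\{x\}\times O\subset\Omega.
\end{equation}

The set $E:=\{x:(x,\omega)\in\Omega\}$ is closed and nonempty. By \eqref{eq:reset} and motion (c), it is invariant under the flows of $\pm X_{\Lambda U\zeta}$ for all $\zeta\in O$. We have
\[
X_{\Lambda U\zeta}(x)=\tfrac1NU^T\diag\big(h'(Ux)\big)\Lambda U\,\zeta,
\]
and the matrix multiplying $\zeta$ is positive definite. Choose a basis $\zeta_1,\dots,\zeta_d$ of $\Rbb^d$ inside $O$. The corresponding fields are linearly independent at every $x$. By the inverse function theorem, compositions of their flows take $x$ to every nearby point. So $E$ is open, and therefore $E=\Rbb^d$. In particular $E$ contains the center of an anchor, and $\PP$ meets $\Ac$.
\end{proof}

\begin{remark}\label{rem:random}
Let $h$ be softplus and let all labels be nonzero. Suppose the inputs are independent and have densities symmetric under $u\mapsto-u$. Almost surely, \textbf{A2} can fail only through a cell on which fewer than $d$ of the numbers $u^i\cdot x$ are positive. By Wendel's theorem \cite{W62}, a given sign pattern occurs with probability $2^{1-N}\sum_{k<d}\binom{N-1}{k}$. So \textbf{A2} fails with probability at most $2^{1-N}(eN/d)^{2d}$. For $N\ge10d$ this is at most $2(0.97)^N$.
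\end{remark}

\begin{remark}
Genericity cannot be dropped. Suppose a reflection of $\Rbb^d$ permutes the inputs and preserves their labels. If all neurons start on its mirror, they stay there for every choice of output weights.
\end{remark}

\begin{remark}
Theorem~\ref{thm:control} shows that no nonconstant function of $W$ is conserved, or even monotone, along all gradient steps. So any lower bound on $\sigma_{\min}(W_k)$ during training must use how the output layer is updated.
\end{remark}

\section{Convergence results}

Controllability shows that the noise can take the hidden layer anywhere. To show that it does, we need a lower bound on the law of the output layer, and we must prevent $W_k$ from escaping to infinity. Up to Theorem~\ref{thm:converge} we assume \textbf{A1}, \textbf{A2}, that $U$ is generic, and that $0<\gamma<2/L$. The parameters $\beta,\sigma,r$ and $N_i$ are arbitrary.

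Let $\FF_k$ be the history up to $(W_k,\theta_k)$. Let $\nu$ be the law of the average of $N_i$ independent uniform points of $\RR$. It is rotation invariant, and its density is bounded below on compact subsets of the interior of $\RR$.

\begin{lemma}\label{lem:inner}
There is $c_0>0$ such that every noisy iteration satisfies
\[
\Pr(\theta_{k+1}\in\cdot\mid\FF_k)\ge c_0\,\nu(\cdot).
\]
Every iteration without noise satisfies
\[
f(W_k,\theta_{k+1})\le f(W_k,\theta_k),\qquad
|\theta_{k+1}-\theta_k|\le N_i\sqrt\beta\,\|s(W_k,\theta_k)\|.
\]
\end{lemma}

\begin{proof}
We have $|\nabla_\theta f|\le\sqrt{L_\theta}\|s\|$ and $\|s\|\le\|v\|+r\sqrt{L_\theta}$. By the choice of $\beta_k$, the quantity $\beta_k|\nabla_\theta f|$ is at most $\sqrt\beta\|s\|$, and also at most $\sqrt\beta\|v\|+r$. By the second bound, the Gaussian vector that is projected in an inner step has a uniformly bounded mean. Its density is therefore bounded below on $\RR$, where $\Pi$ is the identity. So the joint law of the inner iterates dominates a fixed multiple of the uniform law on $\RR^{N_i}$, and the first claim follows.

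Without noise, each inner step is a projected gradient step with $\beta_k\le1/L_\theta$, so it does not increase $f$. Convexity of $f(W_k,\cdot)$ and the first bound give the remaining claims.
\end{proof}

The next lemma shows that noise in the output layer acts as weight decay on the hidden layer.

\begin{lemma}\label{lem:drift}
There are $c_1,C_1>0$ such that for all $W$ and all $\theta\in\RR$,
\begin{equation}\label{eq:increment}
|G_\theta(W)|^2-|W|^2\le C_1\|s\|-c_1\|s\|^2.
\end{equation}
Moreover, there are $\lambda\in(0,1)$ and $C_2>0$ such that every noisy iteration satisfies
\begin{equation}\label{eq:drift}
\Ebb\big[|W_{k+1}|^2\mid\FF_k\big]\le\lambda|W_k|^2+C_2.
\end{equation}
\end{lemma}

\begin{proof}
Since $zh'(z)-h(z)$ is bounded,
\[
\sum_j\theta[j]\,w_j\cdot X_s(w_j)
=\tfrac1Ns^T\sum_j\theta[j]\,Uw_j\odot h'(Uw_j)
=\tfrac1Ns^T(v-s+e),
\]
where $\|e\|$ is bounded uniformly in $W$ and $\theta$. Expanding the square in \eqref{eq:step} gives \eqref{eq:increment} with $c_1=\gamma(2-\gamma L)$. Its right side is at most a constant minus $\frac{c_1}2\|s\|^2$. By Lemma~\ref{lem:inner} and the rotation invariance of $\nu$,
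\[
\Ebb\big[\|s(W_k,\theta_{k+1})\|^2\mid\FF_k\big]
\ge c_0\int\|s(W_k,\theta)\|^2d\nu
\ge c_0L_\theta(W_k)\int\theta[1]^2d\nu.
\]
By \eqref{eq:coercive}, $L_\theta(W)\ge\frac{c^2}2|W|^2-nC^2$. This proves \eqref{eq:drift}.
\end{proof}

For $\vec\theta=(\theta_1,\dots,\theta_m)$ write $\Gamma_m(W,\vec\theta):=G_{\theta_m}\circ\dots\circ G_{\theta_1}(W)$.

\begin{lemma}\label{lem:small}
Let $K\subset\Rbb^{n\times d}$ be compact, let $O\subset\Rbb^{n\times d}$ be open and nonempty, and let $0<\rho\le r$. There are $m\ge1$, $\eps>0$ and a nonempty open ball $O'\subset O\times\RR$ such that
\[
\nu^{\otimes m}\Big\{\vec\theta:\ \max_t|\theta_t|<\rho,\
\big(\Gamma_m(W,\vec\theta),\theta_m\big)\in A\Big\}\ge\eps\vol(A)
\]
for all $W\in K$ and all Borel sets $A\subset O'$.
\end{lemma}

\begin{proof}
All controls in this proof have norm less than $\rho$. By Sard's theorem, some $W^\sharp\in O$ is a regular value of all the maps $\Gamma_m(0,\cdot)$. By Theorem~\ref{thm:control}, any $W$ can be steered first to $0$ and then to $W^\sharp$. Append one zero control, and recall that $G_0$ is the identity. At the resulting sequence, the map
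\[
\Psi_W:\vec\theta\mapsto\big(\Gamma_m(W,\vec\theta),\theta_m\big)
\]
has value $(W^\sharp,0)$ and a surjective derivative. The set of $W$ that admit such a sequence of length $m$ is open, by the implicit function theorem. It increases with $m$, since we may insert zero controls at the start. So one $m$ serves all $W\in K$.

Fix $W\in K$ and its sequence. Split the coordinates of $\vec\theta$ as $(a,b)$ so that $\partial_a\Psi_W$ is invertible. Then $(W,a,b)\mapsto(W,\Psi_W(a,b),b)$ is a local diffeomorphism, and the density of $\nu^{\otimes m}$ is locally bounded below. A change of variables gives the required bound for all nearby starting points, with some ball centered at $(W^\sharp,0)$. Cover $K$ by finitely many such neighborhoods, and take the smallest ball and the smallest constant.
\end{proof}

We use Harris' theorem in the form of \cite[Theorem 1.2]{HM11}. Let a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le\lambda V+C$ with $\lambda\in(0,1)$. Suppose that, for some $R>2C/(1-\lambda)$, all the measures $P(z,\cdot)$ with $V(z)\le R$ dominate a common nonzero measure. Then $P$ has a unique invariant probability measure $\pi$, and $\|P^k(z,\cdot)-\pi\|_{\rm TV}\le C'(1+V(z))\vartheta^k$ for some $C'$ and $\vartheta<1$.

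\begin{theorem}\label{thm:ergodic}
Assume \textbf{A1}, \textbf{A2}, that $U$ is generic, and that $0<\gamma<2/L$. The Markov chain $(W_k,\theta_k)$ of Algorithm~\ref{alg} has a unique invariant law $\pi$. There are $C>0$ and $\vartheta<1$ such that, for every initialization,
\[
\big\|\mathrm{Law}(W_k,\theta_k)-\pi\big\|_{\rm TV}\le C\big(1+|W_0|^2\big)\vartheta^k.
\]
Almost surely, the pairs $(W_k,\theta_{k+1})$ visit every nonempty open subset of $\Rbb^{n\times d}\times\RR$ at a set of times of positive lower density. In particular,
\[
\liminf_{k\to\infty}f(W_k,\theta_{k+1})=\inf_{\Rbb^{n\times d}\times\RR}f,
\qquad\liminf_{k\to\infty}\sigma_{\min}(W_k)=0.
\]
\end{theorem}

\begin{proof}
Let $P$ be the transition kernel, put $V:=|W|^2$, and fix $R>2C_2/(1-\lambda)$. By Lemmas \ref{lem:inner} and \ref{lem:small}, there is $m$ such that the measures $P^m(z,\cdot)$ with $V(z)\le R$ dominate a common nonzero measure. By \eqref{eq:drift},
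\[
P^mV\le\lambda^mV+C_2(1-\lambda^m)/(1-\lambda).
\]
So Harris' theorem applies to $P^m$. By uniqueness, its invariant law is also invariant for $P$. The bound extends to all $k$ because $P$ does not increase total variation distance.

Let $O_1\subset\Rbb^{n\times d}$ and $O_2\subset\RR$ be nonempty open balls. Apply Lemma~\ref{lem:small} with a compact $K$ such that $\pi(K\times\RR)>0$. This gives $\pi(O_1\times\RR)>0$. By Lemma~\ref{lem:inner}, the stationary probability $p$ that $(W_k,\theta_{k+1})\in O_1\times O_2$ is then positive. Let $A$ be the event that the visits have limiting frequency $p$. The stationary chain is ergodic because $\pi$ is unique, so $\Pr_\pi(A)=1$ by Birkhoff's theorem. Since $A$ is shift invariant, every initial state $z$ satisfies
\[
\Pr_z(A)=\int\Pr_{z'}(A)\,P^k(z,dz')\longrightarrow\Pr_\pi(A)=1.
\]
Taking a countable family of balls completes the proof.
\end{proof}

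So with persistent noise the optimal loss is approached infinitely often, but the hidden layer does not converge. The switched algorithm does converge. Call $(W,\theta)$ a \emph{regular interpolator} if $f(W,\theta)=0$, $\rank D=N$ and $\sigma_{\min}(W)>0$.

\begin{theorem}\label{thm:converge}
Under the assumptions of Theorem~\ref{thm:ergodic}, suppose that $\Rbb^{n\times d}\times\RR$ contains a regular interpolator. Then there is $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0]$ and every initialization. Almost surely, the switched algorithm has only finitely many noisy iterations, and $(W_k,\theta_k)$ converges at a geometric rate to a point $(W_\infty,\theta_\infty)$ with
\[
f(W_\infty,\theta_\infty)=0,\qquad\sigma_{\min}(W_\infty)\ge\delta.
\]
\end{theorem}

\begin{proof}
Put $Z_k:=(W_k,\theta_{k+1})$ and $e_k:=\|s(Z_k)\|$. If iteration $k$ is successful, then Lemma~\ref{lem:inner} and \eqref{eq:lip} give
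\begin{equation}\label{eq:run}
e_{k+1}\le\sqrt{1-\delta}\,e_k,\qquad|Z_{k+1}-Z_k|\le C_3e_k
\end{equation}
for a constant $C_3$. So the conclusion holds on the event $A$ that all but finitely many iterations are successful. We show that $\Pr(A)=1$.

\emph{Step 1: a trap.} Near the regular interpolator,
\[
s\big(G_\theta(W),\theta\big)=\big(I-\tfrac\gamma ND^TD\big)s+O(\|s\|^2).
\]
At the interpolator this matrix has norm less than $1$, because $\rank D=N$ and $\gamma L<2$. So there are $\delta_0>0$ and a neighborhood of the interpolator in which \eqref{eq:test} holds for all $\delta\le\delta_0$. Fix such a $\delta$. By \eqref{eq:run}, a run of successful iterations starting at $Z_k$ travels a total distance $O(e_k)$. By induction, there is a smaller neighborhood $O_1\times O_2$ such that $Z_k\in O_1\times O_2$ makes iteration $k$ and all later iterations successful.

\emph{Step 2: reaching the trap.} By \eqref{eq:step} and \eqref{eq:lip}, the step $G_\theta$ changes the residual by at most $\gamma\kappa^2|\theta|^2\|s\|$. Choose $\rho\le r$ with $\gamma\kappa^2\rho^2<1-\sqrt{1-\delta}$. Then a step with $|\theta|<\rho$ and $s\ne0$ is unsuccessful. For each $W$ the set $\{\theta:s(W,\theta)=0\}$ is $\nu$-null, because $v\ne0$. So the noise stays on along almost every control sequence counted in Lemma~\ref{lem:small}. Apply that lemma with $O=O_1$, and then draw one more output layer from $O_2$. With Lemma~\ref{lem:inner}, this gives for every $R$ a number $p_R>0$ such that
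\begin{equation}\label{eq:chance}
\Pr(A\mid\FF_k)\ge p_R\quad\text{whenever iteration $k$ is noisy and }|W_k|\le R.
\end{equation}

\emph{Step 3: recurrence.} Let $0=k_0<k_1<\dots$ be the noisy iterations, with $k_m=\infty$ if there is no such iteration. By \eqref{eq:increment}, an iteration increases $|W|^2$ only if $e_k\le C_1/c_1$, and then by at most $C_1e_k$. Between two noisy iterations, $e_k$ decreases geometrically by \eqref{eq:run}. So the iterations strictly between $k_m$ and $k_{m+1}$ increase $|W|^2$ by at most a constant $C_4$ in total. By \eqref{eq:drift}, the numbers $M_m:=\Ebb\big[|W_{k_m}|^2;\,k_m<\infty\big]$ satisfy
\[
M_{m+1}\le\lambda M_m+C_2+C_4,
\]
and hence are bounded. By Fatou's lemma, $\liminf_m|W_{k_m}|<\infty$ almost surely on $A^c$. Then \eqref{eq:chance} gives $\limsup_k\Pr(A\mid\FF_k)>0$ almost surely on $A^c$. L\'evy's zero-one law says that this conditional probability tends to $0$ almost surely on $A^c$. Hence $\Pr(A^c)=0$.
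\end{proof}

A regular interpolator requires $N\le nd$. The next lemma provides one at about half that sample size. Interpolation at this size is known: the construction that doubles the width is from \cite{BELM20,ZZHSL21}, and Madden and Thrampoulidis \cite{MT23} prove the result for networks with biases. We also need the hidden layer to have full rank, so a proof is given in the appendix.

\begin{lemma}\label{lem:exist}
Let $h$ be real analytic with $h'>0$ and $h''$ nonconstant. Let $n\le d$, $N\le d\lfloor n/2\rfloor$ and $v\ne0$. For almost every $U$ there is a regular interpolator in $\Rbb^{n\times d}\times\Rbb^n$.
\end{lemma}

Combining this with Lemma~\ref{lem:generic}, Remark~\ref{rem:random} and Theorem~\ref{thm:converge} gives the following.

\begin{corollary}\label{cor:softplus}
Let $h$ be softplus, $n\le d$ and $10d\le N\le d\lfloor n/2\rfloor$. Fix any nonzero labels, and draw the inputs independently from symmetric densities. With probability at least $1-2(0.97)^N$ over the inputs, the following holds for all sufficiently large $r$, all $\gamma\in(0,2/L)$ and all sufficiently small $\delta$. From every initialization, the switched algorithm converges almost surely to a zero-loss network whose hidden layer has rank $n$.
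\end{corollary}

Finally we show that saturation can defeat the noise. Let $h=\tanh$, and let $\bar v$ be the mean of the labels. Consider data with the following properties:
\begin{itemize}
\item $u^1,\dots,u^d$ form a basis and have positive pairwise inner products;
\item every other input is a combination of these with positive coefficients whose sum exceeds $2$;
\item $v[l]>\bar v>0$ for $l=1,\dots,d$.
\end{itemize}
These data form a nonempty open set. If $n\le d$ and $N\le d\lfloor n/2\rfloor$, then by Lemma~\ref{lem:exist} the optimal value of \eqref{eq:problem} is $0$ for almost all such inputs, once $r$ is large.

\begin{theorem}\label{thm:tanh}
For such data, let $r>\bar v/\sqrt n$, $\beta\le1/(2n)$ and $\gamma>0$. For all sufficiently small $\sigma>0$, there is a nonempty open set of initial hidden layers from which, with probability at least $1/2$, Algorithm~\ref{alg} satisfies
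\[
|W_k|\to\infty,\qquad\min_{\theta\in\RR}f(W_k,\theta)\to\tfrac12\|v-\bar v\one\|^2>0.
\]
In particular, this has positive probability under a Gaussian initialization.
\end{theorem}

\begin{proof}
Here $L_\theta\le n$, so $\beta_k=\beta$. Consider first the \emph{saturated chain} on $\RR$, which runs the inner loop with the loss $f_\infty(\theta):=\frac12\|v-(\one^T\theta)\one\|^2$. The proof of Lemma~\ref{lem:inner} shows that it satisfies Doeblin's condition. So it converges, uniformly in the starting point, to a unique invariant law $\pi_\sigma$. By uniqueness, $\pi_\sigma$ is invariant under permutations of the coordinates.

Let $S$ be the same inner loop without noise. A noisy loop differs from $S$ by $O(\sigma)$ in mean, so invariance gives $\int(f_\infty-f_\infty\circ S)\,d\pi_\sigma=O(\sigma)$. The integrand is continuous and nonnegative. It vanishes only at the minimizers of $f_\infty$, where $\one^T\theta=\bar v$. Hence $\one^T\theta$ tends to $\bar v$ in probability under $\pi_\sigma$ as $\sigma\to0$. For $l\le d$ put $g_{jl}(\theta):=\theta[j]\,(v[l]-\one^T\theta)$. By symmetry,
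\[
\int g_{jl}\,d\pi_\sigma\longrightarrow\bar v\,(v[l]-\bar v)/n>0.
\]
Fix $\sigma$ so small that all these integrals are positive. Then there is $m$ such that the saturated chain $\theta'_t$ satisfies $\sum_{t=1}^m\Ebb g_{jl}(\theta'_t)\ge1$ for all $j,l$ and all starting points.

Now put $y_{jl}:=\exp(-2w_j\cdot u^l)$ for $l\le d$, and $V(W):=\sum_{j,l}y_{jl}$. When $V$ is small we have $H(w_j)=\one+O(V)$ and $h'(w_j\cdot u^l)=4y_{jl}+O(V^2)$. For $i>d$, the second property of the data gives $h'(w_j\cdot u^i)=O(V^2)$. Run the algorithm and the saturated chain for $m$ iterations from the same output layer, with the same noise. The neurons move by $O(V)$. Since $\Pi$ is nonexpansive, the two output layers stay within $O(V)$ of each other. So the total displacement of $w_j$ is
\[
\frac{4\gamma}N\sum_{l\le d}y_{jl}\,u^l\sum_{t=1}^mg_{jl}(\theta'_t)+O(V^2),
\]
where all implied constants are deterministic. The expected change of $V$ over these iterations is therefore at most
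\[
-\frac{8\gamma}N\sum_j\sum_{l,l'\le d}y_{jl}\,y_{jl'}\,u^l\cdot u^{l'}+O(V^3).
\]
There are $c,\eps>0$ such that this is at most $-cV^2$ whenever $V\le\eps$.

Thus $V(W_{km})$, stopped when it first exceeds $\eps$, is a nonnegative supermartingale. If $V(W_0)<\eps/2$, then with probability at least $1/2$ it is never stopped. Summing the drift bound shows that $\sum_kV(W_{km})^2<\infty$ almost surely on this event. So $V(W_k)\to0$, every $H(w_j)$ tends to $\one$, and both conclusions follow.
\end{proof}

The main question left open is quantitative: how does the time to reach a small loss depend on $d$ and $N$? It is also open whether Theorem~\ref{thm:control} holds for non-monotone activations such as GELU, and whether the output layer of a deep network controls all the layers below it.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:generic}}

We first show that, for almost every $U$, every listed pair $(A,b)$ has $A$ invertible and $b\ne0$. This is clear for the pairs in (ii). Steps 1 and 2 treat the pairs in (i). Step 3 deduces cyclicity by a change of input coordinates.

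\emph{Step 1: $A$ is invertible.} Fix $\tau\in\TT$ and put $\psi_i:=(v[i]-\tau h)h'$. Then $\nabla\ell_\tau(y)=-\frac\tau NF(U,y)$, where
\[
F(U,y):=\sum_i\psi_i(u^i\cdot y)\,u^i.
\]
None of the analytic functions $\psi_i(z)$ and $(z\psi_i(z))'$ vanishes identically. So the union $Z$ of their zero sets is countable. Since $N>d$, almost every $U$ is injective and has no nonzero vector of $Z^N$ in its range.

For such $U$, we claim that $\partial_UF$ is onto at every $y$. Otherwise there is $\zeta\ne0$ such that, with $z=Uy$,
\[
\psi_i(z_i)\,\zeta+\psi_i'(z_i)\,(\zeta\cdot u^i)\,y=0\qquad\text{for all }i.
\]
If $y=0$, then all $\psi_i(0)$ vanish, which contradicts $\tau\in\TT$. Let $y\ne0$. If some $\psi_i(z_i)$ is nonzero, then $\zeta$ is a multiple of $y$, and $\psi_i(z_i)+z_i\psi_i'(z_i)=0$ for all $i$. Otherwise all $\psi_i(z_i)$ vanish. In both cases $z\in Z^N\setminus\{0\}$, a contradiction.

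The points $(U,y)$ at which $F=0$ and $\partial_UF$ is onto form a manifold of dimension $Nd$. By Sard's theorem, almost every $U$ is a regular value of its projection to the first factor. For such $U$, the matrix $\partial_yF$ is invertible at every critical point of $\ell_\tau$. In particular there are countably many critical points. Since $\TT$ is countable, this holds for all $\tau\in\TT$ at once.

\emph{Step 2: $b\ne0$.} Suppose $X_v(y)=0$ at a critical point $y$. Then also $X_{H(y)}(y)=0$. So, with $z=Uy$, the columns of $U$ are orthogonal to
\[
p(z):=v\odot h'(z)\qquad\text{and}\qquad\tilde p(z):=h(z)\odot h'(z).
\]
If $y=0$, then $U^Tv=0$, which defines a null set. Otherwise some entry of $y$ is nonzero, say the first. Then $U$ is a smooth function of $y$, $z$ and its last $d-1$ columns. We count these parameters in two cases.

Suppose $p(z)$ and $\tilde p(z)$ are independent. The vector $z$ satisfies the nontrivial analytic equation $z\cdot p(z)=0$, so it lies in a countable union of hypersurfaces. Each of the last $d-1$ columns satisfies two independent linear equations. The number of parameters is at most
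\[
d+(N-1)+(d-1)(N-2)=Nd-d+1<Nd.
\]
Suppose they are dependent. Since $p(z)\ne0$, the vector $h(z)$ is a multiple of $v$, so $z$ lies on a smooth curve. The number of parameters is at most
\[
d+1+(d-1)(N-1)=Nd-N+2<Nd.
\]
In both cases $U$ lies in a null set.

\emph{Step 3: the pairs are cyclic.} Replace $U$ by $UM$, with $M$ invertible. This sends each critical point $y$ to $M^{-1}y$, and each listed pair $(A,b)$ to $(M^TAM,M^Tb)$. Cyclicity of the new pair is the nonvanishing of a polynomial in $M$.

If $A$ is invertible and $b\ne0$, this polynomial is not identically zero. To see this, first make $A$ diagonal with entries $\pm1$. Small circular or hyperbolic rotations in coordinate planes preserve this matrix and can make all entries of $b$ nonzero. A diagonal scaling then makes the diagonal entries of $A$ distinct. The resulting pair is cyclic by the Vandermonde determinant.

Let $\mathcal B$ be the set of non-generic $U$. It is a countable union of compact sets, hence measurable. For almost every $U$ there are only countably many pairs, and so $UM\notin\mathcal B$ for almost every $M$. By Fubini's theorem, $\mathcal BM^{-1}$ is null for some invertible $M$. Hence $\mathcal B$ is null. \qed

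\subsection{Proof of Lemma \ref{lem:exist}}

Put $m:=\lfloor n/2\rfloor$. For $\Delta\in\Rbb^{m\times d}$ with rows $\Delta_j$, define
\[
\varphi_\Delta(u):=\sum_{j\le m}h'(u[j])\,\Delta_j\cdot u,\qquad
J_U\Delta:=\big(\varphi_\Delta(u^i)\big)_{i\le N}.
\]
Let $\Delta^0$ have rows $e_{m+1},\dots,e_{2m}$. We claim that if $\varphi_\Delta$ vanishes on a level set $\{\varphi_{\Delta^0}=c\}$, then $\Delta=\mu\Delta^0$ with $\mu c=0$.

Write $u=(z,y)$ with $z\in\Rbb^m$. Split $\Delta=(P\ \ Q)$ and $\Delta^0=(0\ \ Q_0)$ accordingly, and put $g:=h'(z)$. For fixed $z$, the affine function $y\mapsto g^TPz+g^TQy$ vanishes on the hyperplane $g^TQ_0y=c$. So there is a scalar $\mu(z)$ with
\[
Q^Tg=\mu(z)Q_0^Tg,\qquad g^TPz=-\mu(z)c.
\]
By the first equation, every $g$ is an eigenvector of the top $m\times m$ block of $Q^T$ and is annihilated by the remaining rows. The vectors $g$ fill a set with nonempty interior. Hence $\mu$ is constant and $Q=\mu Q_0$. Setting $z=0$ gives $\mu c=0$, so $g^TPz=0$ for all $z$. Differentiating in $z_j$ and $z_k$ with $j\ne k$ gives
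\[
h''(z_j)P_{jk}+h''(z_k)P_{kj}=0.
\]
Since $h''$ is nonconstant, $P$ is diagonal. Then $\sum_jP_{jj}z_jh'(z_j)=0$ for all $z$, so $P=0$. This proves the claim.

By the claim, the functionals $\Delta\mapsto\varphi_\Delta(u)$ with $\varphi_{\Delta^0}(u)=c$ span a space of dimension $md$ if $c\ne0$, and $md-1$ if $c=0$. At most $N-1\le md-1$ labels vanish. Taking those first, we can choose inputs $u^i$ one at a time so that $\varphi_{\Delta^0}(u^i)=v[i]$ and their functionals are independent. For this particular $U$, the map $J_U$ is onto and $J_U\Delta^0=v$.

Whenever $J_U$ is onto, put
\[
\Delta^U:=\Delta^0+J_U^T(J_UJ_U^T)^{-1}(v-J_U\Delta^0),
\]
so that $J_U\Delta^U=v$. Let $B_U$ consist of columns $m+1,\dots,2m$ of $\Delta^U$. The function $\det(J_UJ_U^T)^{m+1}\det B_U$ extends to an analytic function of $U$, and it is nonzero at the matrix just constructed. So for almost every $U$, the map $J_U$ is onto and $B_U$ is invertible. Fix such a $U$.

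The map
\[
(\eps,\Delta)\mapsto\frac1\eps\sum_{j\le m}\big(H(e_j+\eps\Delta_j)-H(e_j)\big)
\]
extends smoothly to $\eps=0$, where it equals $J_U\Delta$. By the implicit function theorem, for small $\eps>0$ it takes the value $v$ at some $\Delta$ near $\Delta^U$, and its derivative in $\Delta$ is onto there. Take the neurons $e_j+\eps\Delta_j$ with output weights $1/\eps$, and the neurons $e_j$ with output weights $-1/\eps$. This network has $f=0$ and $\rank D=N$. Its $2m$ neurons are linearly independent, because columns $m+1,\dots,2m$ of $\Delta$ form an invertible matrix. If $n$ is odd, add one more independent neuron with output weight zero. \qed

\end{document}
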